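# Gene panels of near-optimal size that preserve all classification error rates under Poisson sampling

Claude

*Autonomous unpublished manuscript*

## Summary

Gene selection for single-cell RNA sequencing (scRNA-Seq) is judged by how many cells are misclassified, but its mathematical guarantees usually concern spectra, distances or clustering costs. We prove a guarantee for the error rate itself. Suppose that $k$ cell types have known but arbitrary expression profiles, and that read counts are independent Poisson variables. Then there is a panel of $O(k\epsilon^{-2}\log^{15}(k/\epsilon))$ genes, each sequenced at its own multiple of the original depth, whose Bayes error is within an additive $\epsilon$ of that of the complete profile. One panel works simultaneously for all type frequencies, all groupings of types into classes, and all sequencing depths. It preserves the expected number of reads up to a factor $1\pm\epsilon$, and a randomized leverage score algorithm finds it. For small $\epsilon$ and $k\ge C\log(1/\epsilon)$, its size is optimal up to logarithmic factors. The upper bound extends to Poissonized experimental designs with arbitrary finite-valued measurements.

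*Key words:* Bayes error; Column subset selection; Leverage scores; scRNA-Seq; Sparsification.

## 1. Introduction

McCurdy, Ntranos and Pachter (2017) asked whether most features of an expression profile can be discarded with little effect on the error rate of clustering and classification. They applied the deterministic column subset selection (DCSS) algorithm of Papailiopoulos, Kyrillidis and Boutsidis (2014), proved a spectral bound, and observed small error rates in two data sets. We study their question in the Poisson model for read counts (see Witten, 2011).

Much is known about preserving quantities that are sums over columns. Reweighted subsets of $O(k/\epsilon^2)$ columns preserve the quadratic form of a rank-$k$ matrix (Batson, Spielman and Srivastava, 2012) and all $k$-means costs (Cohen *et al.*, 2015). Up to logarithms, the same number preserves $\ell_1$ norms (Talagrand, 1990) and Huber losses (Jambulapati *et al.*, 2024) on a $k$-dimensional subspace.

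The Bayes error is not such a sum. It depends on the joint distribution of all the reads from a cell, and it changes character with depth. For two classes and a single read it is determined by an $\ell_1$ norm. For very many, individually weak reads it is determined by a Gram matrix. A general profile mixes these regimes. In information theory, one usually shrinks an alphabet by merging symbols, but the worst-case information loss with $M$ merged symbols decays only as $M^{-2/(k-1)}$ (Kartowsky and Tal, 2019). We know of no earlier panel of size polynomial in $k$ and $1/\epsilon$ that preserves Bayes errors at all depths.

We show that about $k/\epsilon^2$ genes suffice (Theorem 2.1), and that this is nearly optimal when $k\ge C\log(1/\epsilon)$ (Theorem 2.2). No separation, power-law decay or lower bound on abundance is assumed. The restriction to classification matters: preserving all decision problems can require exponentially many genes.

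The proof differentiates a smoothed error rate along a path from the complete profile to the panel. The derivative is a sum over genes, averaged over the posterior distribution of the cell type. We sparsify this sum for all posteriors at once, with an error proportional to a multiscale energy of the posterior. Poisson integration by parts then shows that the expected energy is polylogarithmic at every depth.

## 2. Methods

This section gives the model, the algorithm and the main bounds. Proofs are in the Appendix. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

### 2.1 *The model*

Let $\mathbf A\in\mathbb R_{\ge0}^{k\times d}$, with $k\ge2$. Its row $\lambda_\theta$ is the profile of type $\theta$, and its columns are genes.

A *task* $T$ is a joint distribution of a type $\theta$ and a label $c\in\{1,\dots,r\}$, where $r$ is arbitrary. For example, the label may be the type itself, or it may record whether the type is a neuron. Given $(\theta,c)$ and $v\in\mathbb R_{\ge0}^d$, we observe independent counts $X_j\sim\mathrm{Poisson}(v_j\lambda_{\theta j})$. The Bayes error is

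$$\operatorname{err}_T(v)=1-\mathbb E\max_c\,\mathbb P(c\mid X).\tag{2.1}$$

The complete profile at depth $N$ corresponds to $v=N\mathbf 1$. We call $w\in\mathbb R_{\ge0}^d$ an *$\epsilon$-panel* if

$$|\operatorname{err}_T(Nw)-\operatorname{err}_T(N\mathbf 1)|\le\epsilon\quad\text{for all tasks }T\text{ and all }N>0,\tag{2.2}$$

$$\Big|\sum_j(w_j-1)\lambda_{\theta j}\Big|\le\epsilon\sum_j\lambda_{\theta j}\quad\text{for all }\theta.\tag{2.3}$$

Its *size* is the number of nonzero weights. A weight is an enrichment factor, as in targeted sequencing: it changes how often a gene is read. Eqn. 2.3 fixes the read budget.

A toy example shows why preserving distances is not enough. Define the squared Hellinger distance

$$H(\theta,\theta')=\sum_jh_j(\theta,\theta'),\qquad h_j(\theta,\theta')=\big(\sqrt{\lambda_{\theta j}}-\sqrt{\lambda_{\theta'j}}\big)^2.$$

For the two profiles $(1,(a+1)^2)$ and $(0,a^2)$, the weights $(2,0)$ and $(0,2)$ both preserve $H$ exactly. With equal frequencies, $N=1/8$ and $a\to\infty$, their error rates are about $0.389$ and $0.309$.

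### 2.2 *The algorithm*

We use the multiscale leverage scores of Jambulapati *et al.* (2024), computed by a contraction of the kind introduced by Cohen and Peng (2015). Fix $\mu\in\mathbb R^d_{\ge0}$, a subspace $U\subseteq\mathbb R^d$, and $R>0$. Coordinates on which $U$ vanishes are ignored and get score zero. For a positive vector $\omega$, put

$$\|y\|_\omega^2=\sum_j\omega_jy_j^2,\qquad \kappa_j(\omega)=\max\{|y_j|:y\in U,\ \|y\|_\omega\le1\}.$$

The update $\omega_j\leftarrow1/[R(\mu_j+\kappa_j(\omega))]$ contracts the metric $\max_j|\log(\omega_j/\omega'_j)|$ by a factor of two. Iterating it therefore gives a vector with

$$\tfrac12\le R\,\omega_j(\mu_j+\kappa_j)\le2 .$$

Set $\ell_j(\mu,U,R)=\omega_j\kappa_j^2$. These are ordinary leverage scores of a rescaled matrix, so they sum to $\dim U$.

Sec. 5.2 constructs a list $\mathcal U$ of pairs $(\mu,U)$. Each pair describes a group of types that may be confused at some depth. The score of gene $j$ is

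$$\tau_j=\sum_{\theta:\lambda_\theta\ne0}\frac{\lambda_{\theta j}}{\|\lambda_\theta\|_1}+\operatorname{lev}_j(\sqrt{\mathbf A})+\sum_{(\mu,U)\in\mathcal U}\sum_R\ell_j(\mu,U,R).\tag{2.4}$$

Here $\operatorname{lev}_j(\sqrt{\mathbf A})$ is the column leverage score of the entrywise square root, and $R$ runs over the powers of two in $[d^{-3},d^6]$.

**Algorithm 1.** *Let $M=C_1k\epsilon^{-2}\log^{15}(k/\epsilon)$, for a large constant $C_1$. While the current matrix has $d>M$ columns:*

1. *Compute its scores (Eqn. 2.4).*
2. *Keep the $\lceil d/2\rceil$ columns of highest score unchanged.*
3. *For each other column, toss an independent fair coin, and either delete the column or double it.*

*Return the accumulated weights.*

The number of arithmetic operations and square roots in a round is polynomial in the bit length of the matrix.

### 2.3 *New bounds for the error rate*

**Theorem 2.1.** *For every $\mathbf A\in\mathbb R_{\ge0}^{k\times d}$ and $0<\epsilon\le1/2$, with probability at least $0.9$, Algorithm 1 stops after $O(\log d)$ rounds and returns an $\epsilon$-panel of size at most $C_1k\epsilon^{-2}\log^{15}(k/\epsilon)$.*

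The algorithm is not given the frequencies, the labels or the depth.

**Theorem 2.2.** *There is $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) If $k\ge\epsilon^{-2}$, some matrix with $k$ rows has no $\epsilon$-panel of size less than $c_0k/\epsilon^2$. This holds even if Eqn. 2.2 is weakened to $\operatorname{err}_T(w)\le\operatorname{err}_T(\mathbf 1)+\epsilon$ for two-label tasks.*

*(b) If $k\ge C\log(1/\epsilon)$, some matrix with $k$ rows has no $\epsilon$-panel of size less than $c_0k\epsilon^{-2}/\log^{11}(1/\epsilon)$.*

*(c) Suppose Eqn. 2.2 is required for the Bayes risks of all finite decision problems with losses in $[0,1]$. Then for $k\ge C$, some matrix with $k$ rows needs $e^{c_0k}$ genes.*

## 3. Results

We give two consequences of the upper bound, and then compare it with unweighted DCSS.

### 3.1 *Clustering*

Draw $n$ cells independently from a task with $r$ labels. A clustering rule assigns them to $r$ groups, using all their counts and knowledge of the model. Its error is the fraction of misassigned cells under the best matching of groups to labels.

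**Corollary 3.1.** *At every depth, an $\epsilon$-panel changes the smallest expected clustering error by at most $\epsilon+\sqrt{r\log r/(2n)}$.*

*Proof.* Classifying cells separately achieves expected error at most $\operatorname{err}_T(v)$. Conversely, condition on all counts and fix a matching. The fraction of correct assignments is an average of $n$ independent indicators, whose means are at most the largest posterior probabilities. By Hoeffding's lemma, maximizing over $r!$ matchings adds at most $\sqrt{\log(r!)/(2n)}$ in expectation. So the optimal clustering error lies at most this far below $\operatorname{err}_T(v)$. Apply Eqn. 2.2. ∎

### 3.2 *General experimental designs*

Suppose that $n$ measurements are available. Each has finitely many outcomes, with an arbitrary known distribution under each of $k$ hypotheses. At budget $N$, a design $\nu\in\mathbb R^n_{\ge0}$ performs measurement $i$ a $\mathrm{Poisson}(N\nu_i)$ number of times, with all repetitions independent.

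**Theorem 3.2.** *For every design $\nu$ and $0<\epsilon\le1/2$, there is a design $\nu'$ on $O(k\epsilon^{-2}\log^{15}(k/\epsilon))$ measurements, with $\|\nu'\|_1=(1\pm\epsilon)\|\nu\|_1$, whose Bayes error is within $\epsilon$ of that of $\nu$ for every task and budget.*

The proof is in Sec. 5.6.

### 3.3 *Unweighted DCSS*

**Proposition 3.3.** *Let $\Theta$ be a set of genes whose complement has total leverage score at most $\epsilon\le1/2$ in $\sqrt{\mathbf A}$, as produced by full-rank DCSS. For all $T$ and $N$,*

$$0\le\operatorname{err}_T(N\mathbf 1_\Theta)-\operatorname{err}_T(N\mathbf 1)\le2\sqrt{\epsilon(1+\log k)}.$$

*Proof.* Discarding counts cannot lower the error. For the upper bound, absorb $N$ into $\mathbf A$. Since $h_j\le\operatorname{lev}_j(\sqrt{\mathbf A})H$, the discarded genes contribute at most $\epsilon H$ to each distance. Let $\hat\theta$ be the maximum likelihood estimate from the retained counts, and simulate the discarded counts from type $\hat\theta$. The result is within total variation distance $\mathbb E\sqrt{\epsilon H(\theta,\hat\theta)}$ of the complete data. Apply Eqn. 5.5 with $a=2$. ∎

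No size bound independent of $d$ is possible without weights. Let one type express nothing, let a second express only gene 1 at rate 1, and let a third express each other gene at rate $1/(d-1)$. Testing the first type against the others forces both $w_1$ and the mean of the remaining weights to be $1\pm O(\epsilon)$. If all nonzero weights are equal, a fraction $1-O(\epsilon)$ of the genes must be kept.

## 4. Discussion

For $k$ known profiles and Poisson sampling, preserving all classification error rates takes essentially as many columns as preserving a quadratic form. Because the task is arbitrary, the same panel preserves, within $2\epsilon$, the total variation distance between any two mixtures of the $k$ count distributions.

The guarantee is additive, so it does not control the relative size of very small error rates. Variation within a cell type is covered only when it is represented by additional rows. We do not treat estimation of the profiles or the behavior of a particular clustering workflow. The constants and logarithmic exponents have not been optimized, and the stated bound is too large to prescribe a practical panel.

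## 5. Appendix

In Secs. 5.2–5.6, $d$ exceeds both $k$ and a large absolute constant, and $L=\log d$.

### 5.1 *Brief review of tools*

Let $P_\theta$ be the law of $X$ given $\theta$ at weights $v$, and let $H_v=\sum_jv_jh_j$. Then

$$\sum_x\sqrt{P_\theta(x)P_{\theta'}(x)}=e^{-H_v(\theta,\theta')/2}.$$

Hence the total variation distance is at most $\sqrt{H_v}$. The same sum bounds the probability that maximum likelihood returns $\theta'$ when the truth is $\theta$. If $H_v\ge H/a$ for all pairs, the estimate $\hat\theta$ therefore satisfies

$$\mathbb EH(\theta,\hat\theta)\le\int_0^\infty\min(1,ke^{-u/(2a)})\,du=2a(1+\log k).\tag{5.5}$$

For $b\ge0$, define the Huber-type function $\langle x\rangle_b=x^2/(b+|x|)$, with $\langle0\rangle_0=0$. It is even and convex, and it is at most $\min(|x|,x^2/b)$. We use the following elementary facts freely.

- For $a>0$, $\langle ax\rangle_{ab}=a\langle x\rangle_b$.
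- For $a\ge1$, $\langle ax\rangle_b\le a^2\langle x\rangle_b$ and $\langle x\rangle_{b/a}\le a\langle x\rangle_b$.
- $\langle x+y\rangle_b\le2\langle x\rangle_b+2\langle y\rangle_b$.
- If $\langle x\rangle_b\le\eta^2$, then $|x|\le\eta\sqrt b+\eta^2$.

For $a,a',b\ge0$, put $e=|\sqrt a-\sqrt{a'}|$ and $f=|\sqrt a-\sqrt b|$. Then

$$\langle a-b\rangle_b\le4f^2,\qquad\langle a-a'\rangle_b\le10e^2+4ef.\tag{5.6}$$

The first bound uses $b+|a-b|\ge\max(a,b)$. The second uses $|a-a'|\le2e\sqrt b+(2ef+e^2)$.

Given $\mu\in\mathbb R^d_{\ge0}$, write $\mathcal E_t(y)=\sum_j\langle y_j\rangle_{t\mu_j}$. Thus $\mathcal E_t(y)=t\,\mathcal E_1(y/t)$.

We also use the *dual Sudakov inequality* (Ledoux and Talagrand, 1991, Eqn. 3.15). Let $G$ be a standard Gaussian vector in a Euclidean space with a second norm $\|\cdot\|_*$. A Euclidean ball of radius $a$ can be covered by at most $\exp(C(a\,\mathbb E\|G\|_*/b)^2)$ balls of $\|\cdot\|_*$-radius $b$.

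### 5.2 *Properties of the scores*

At *scale* $i\in\mathbb Z$, we use the profiles $4^i\lambda_\theta$ and the distance $2^i\sqrt H$.

**Lemma 5.1.** *At each scale there are representative types, and sets of types called neighborhoods, with these properties.*

1. *Every type is within distance $d^{-10}$ of a representative.*
2. *Every ball of radius $11\sqrt L$ about a type lies in a neighborhood. Neighborhoods have diameter at most $CL^{3/2}$.*
3. *Each neighborhood has an anchor $\mu$, the scaled profile of one of its representatives. Let $U$ be the span of the differences between the profiles of its representatives. Over all scales and neighborhoods, $\sum\dim U\le CkL$.*

*Proof.* Order the types by repeatedly choosing one farthest from those already chosen. Let $\Delta_\theta$ be the $\sqrt H$-distance from $\theta$ to its predecessors, with $\Delta_\theta=\infty$ for the first type. At scale $i$, call $\theta$ a representative if $2^i\Delta_\theta>d^{-10}$. This gives property 1. Call a representative *active* if also $2^i\Delta_\theta\le d$. Each type is active at $O(L)$ scales.

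We cover the balls of radius $11\sqrt L$ by the method of Awerbuch and Peleg (1990). Let $Y$ be an uncovered ball, and let $Z$ be the union of the uncovered balls meeting $Y$. While $Z$ has more than twice as many active types as $Y$, replace $Y$ by $Z$ and recompute $Z$. Output $Z$, mark the balls meeting $Y$ as covered, and repeat.

Each output takes $O(\log k)$ growth steps, which gives property 2. The final sets $Y$ are disjoint. So the neighborhoods contain, with multiplicity, at most twice the number of active types.

Anchor each neighborhood at its earliest representative. Its other representatives are active, because its diameter is at most $d$. This gives property 3. ∎

The list $\mathcal U$ consists of these pairs $(\mu,U)$ with $U\ne\{0\}$. Only the $O(kL)$ scales with an active type need to be examined. Eqn. 2.4 now gives

$$\sum_j\tau_j\le CkL^2.\tag{5.7}$$

The next lemma adapts the iterated covering argument of Jambulapati *et al.* (2024).

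**Lemma 5.2.** *Let $\ell_j=\ell_j(\mu,U,R)$ and $\mathcal B_p=\{y\in U:\mathcal E_1(y)\le pR\}$, for integers $p\ge1$. Say that $y'$ approximates $y$ if $\langle y_j-y_j'\rangle_{\mu_j}\le8R\ell_j$ for all $j$. Then $0$ approximates every point of $\mathcal B_1$. Also, $\mathcal B_p$ has a subset of size at most $e^{CpL}$ containing an approximation to each of its points.*

*Proof.* Put $\|y\|_*=\max_j|y_j|/\kappa_j\le\|y\|_\omega$. The condition on $\omega$ gives $\langle\kappa_j\rangle_{\mu_j}\le2R\ell_j$ and

$$\|y\|_\omega^2\le2\max(1,\|y\|_*)\,\mathcal E_1(y)/R.$$

Thus $\|y\|_*\le2p$ on $\mathcal B_p$, which proves the first claim.

Differences of points of $\mathcal B_p$ lie in $\mathcal B_{4p}$. So a subset of $\mathcal B_p$ with $\|\cdot\|_*$-diameter at most $a$, where $a\ge1$, has Euclidean diameter at most $\sqrt{8ap}$. Since $\mathbb E\|G\|_*\le C\sqrt L$, dual Sudakov splits this subset into $e^{CpL/a}$ parts of $\|\cdot\|_*$-diameter at most $a/2$.

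Start with a power of two $a\ge4p$, and repeat until the diameter is at most 1. This produces at most $e^{CpL}$ parts. Choose one point from each. ∎

### 5.3 *The value of one more read*

Let $q_{\theta c}$ be the posterior of $(\theta,c)$ given $X$, with marginals $q_\theta$ and $Q_c$. Define vectors in $\mathbb R^d$ by

$$m=\sum_\theta q_\theta\lambda_\theta,\qquad z_c=\sum_\theta(q_{\theta c}-Q_cq_\theta)\lambda_\theta.$$

One more read of gene $j$ changes $Q_c$ to $Q^j_c=Q_c+z_{cj}/m_j$.

Call $f:\mathbb R^r\to\mathbb R$ *admissible* if it is convex and continuously differentiable, with partial derivatives in $[0,1]$. Let $B_f(Q',Q)=f(Q')-f(Q)-\nabla f(Q)\cdot(Q'-Q)$. The *gain* of gene $j$ is

$$g^f_j=m_jB_f(Q^j,Q)\ge0,$$

taken to be zero if $m_j=0$.

Part (a) below is analogous to the derivative formulas of Guo, Shamai and Verdú (2008). The use of a preliminary estimate in (b) is in the spirit of Le Cam (1974).

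**Lemma 5.3.** *Let $f$ be admissible and let all $v_j$ be positive.*

*(a) $\dfrac{\partial}{\partial v_j}\mathbb Ef(Q)=\mathbb Eg_j^f$.*

*(b) If $v_j\ge\alpha$ for all $j$, where $0<\alpha\le1$, and $H_v\ge H/2$ for all pairs, then $\mathbb E\sum_jg_j^f\le CL/\sqrt\alpha$.*

*Proof.* (a) Extend $f$ homogeneously from the simplex by $\tilde f(u)=\|u\|_1f(u/\|u\|_1)$. Its partial derivatives on the ray through $Q$ are

$$\psi_c(Q)=f(Q)+\partial_cf(Q)-\nabla f(Q)\cdot Q.$$

Each $\psi_c$ varies by at most 3 on the simplex.

Put $u_c(x)=\sum_\theta T_{\theta c}P_\theta(x)$ and $u_c^j(x)=\sum_\theta T_{\theta c}\lambda_{\theta j}P_\theta(x)$. Then $\mathbb Ef(Q)=\sum_x\tilde f(u(x))$. We may differentiate termwise, since $\psi$ is bounded and Poisson tails converge locally uniformly. The derivative is

$$\sum_x\Big[\frac{x_j}{v_j}\tilde f(u(x))-\psi(Q(x))\cdot u^j(x)\Big].$$

Shift $x_j$ in the first term, using $(x_j+1)u(x+e_j)=v_ju^j(x)$. The summand becomes $\tilde f(u^j)-\psi(Q)\cdot u^j=\mathbb P(X=x)\,g_j^f$.

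(b) Define $Q(x)$ arbitrarily in the simplex for impossible $x$, and write $Q^j=Q(X+e_j)$. Put $D_{jc}=\psi_c(Q^j)-\psi_c(Q)$. Then

$$g_j^f=\sum_{\theta,c}q_{\theta c}\lambda_{\theta j}D_{jc},\qquad\sum_cQ_cD_{jc}=-B_f(Q,Q^j)\le0.$$

Split the reads by fair coins as $X=X'+X''$, and let $\hat\theta$ be the maximum likelihood estimate from $X'$. Given $(X,X')$, the law of $(\theta,c)$ is still $q$. Therefore

$$\mathbb E\sum_jg_j^f\le\mathbb E\sum_j(\lambda_{\theta j}-\lambda_{\hat\theta j})D_{jc}.$$

Condition on $\theta,c,X'$. The $X''_j$ are then independent Poisson variables with means $b_j=v_j\lambda_{\theta j}/2$.

A gene with $\lambda_{\hat\theta j}>4\lambda_{\theta j}$ has $|\lambda_{\theta j}-\lambda_{\hat\theta j}|\le4h_j(\theta,\hat\theta)$. Such genes contribute at most $12H(\theta,\hat\theta)$.

For any other gene, either both rates vanish, or $b_j>0$ and $(\lambda_{\theta j}-\lambda_{\hat\theta j})^2\le9\lambda_{\theta j}h_j(\theta,\hat\theta)$. Poisson integration by parts gives $\mathbb ED_{jc}=\operatorname{Cov}(\psi_c(Q),X_j'')/b_j$. Together these genes contribute

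$$\operatorname{Cov}\Big(\psi_c(Q),\sum_j\frac{\lambda_{\theta j}-\lambda_{\hat\theta j}}{b_j}X_j''\Big)\le C\sqrt{H(\theta,\hat\theta)/\alpha},$$

by Cauchy–Schwarz. Apply Eqn. 5.5 with $a=4$. ∎

### 5.4 *A multiscale description of the gains*

Assume $r\le d^2$. Let $t_0$ be the power of two in $(1/(2d),1/d]$. Put $K=16L$ and $\delta=t_0/K$. We replace the maximum by the admissible function

$$\phi(Q)=\delta\log\sum_ce^{Q_c/\delta},\qquad0\le\phi(Q)-\max_cQ_c\le1/d.$$

Let $s^\circ=\nabla\phi(Q)$. This is a probability vector with entries at least $e^{-2/\delta}$. For a scalar $m\ge0$ and $z\in\mathbb R^r$, define

$$\Phi(m,z)=\max_s\big[(s-s^\circ)\cdot z-m\delta\,\mathrm{KL}(s\|s^\circ)\big],\tag{5.8}$$

where $s$ ranges over probability vectors. The Gibbs variational formula gives $g_j^\phi=\Phi(m_j,(z_{cj})_c)$. Adding a common constant to the coordinates of $z$ does not change $\Phi$.

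Let $*$ be a label maximizing $Q$. For $t\in\{t_0,2t_0,\dots,1\}$, put $I_t=\{c:Q_*-Q_c\le t\}$. Let $t_c$ be the least such $t$ with $c\in I_t$.

Fix an anchor $\mu$. A *configuration* consists of $Q$ and a family of vectors in $\mathbb R^d$, called *atoms*. There is one atom $y_0$ of width 1, and an atom $y_{t,c}$ of width $t$ for each $t$ and each $c\in I_t$. Its gains and its *energy* $W$ are defined by

$$g_j=\Phi\Big((\mu_j+y_{0j})_+,\ (y_{t_c,c,j}-y_{t_c,*,j})_c\Big),$$

$$\rho_j^2=\sum_{\text{atoms }y}\langle y_j\rangle_{t\mu_j},\qquad W=1+\sum_j\rho_j^2.$$

In a sum or maximum over atoms, $t$ always denotes the width of the atom.

The *posterior configuration* has

$$y_0=m-\mu,\qquad y_{t,c}=z_c-\frac1{|I_t|}\sum_{c'\in I_t}z_{c'}.$$

Its gains are exactly $g_j^\phi$.

**Lemma 5.4.** *For two configurations with the same $Q$ and $\mu$, put $\eta_j^2=\max_{\text{atoms}}\langle y_j-y'_j\rangle_{t\mu_j}$. Then*

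$$|g_j-g_j'|\le CL(\rho_j+\eta_j)\eta_j.$$

*In particular, $0\le g_j\le CL\rho_j^2$.*

*Proof.* Fix $j$, write $\mu$ for $\mu_j$, and let $(m,z)$ and $(m',z')$ be the two arguments of $\Phi$. Put $\rho=4(\rho_j+\eta_j)$ and $\eta=2\eta_j$, and assume $\eta>0$. Both arguments satisfy

$$z_*=0,\qquad\langle m-\mu\rangle_\mu\le\rho^2,\qquad\langle z_c\rangle_{t_c\mu}\le\rho^2.$$

Also $\langle m-m'\rangle_\mu\le\eta^2$ and $\langle z_c-z_c'\rangle_{t_c\mu}\le\eta^2$. Let $s$ attain the maximum in Eqn. 5.8 at $(m,z)$. By symmetry, it suffices to show

$$(s-s^\circ)\cdot(z-z')+|m-m'|\,\delta\,\mathrm{KL}(s\|s^\circ)\le CK\rho\eta.\tag{5.9}$$

If $\mu\le100\rho^2$, all coordinate differences are at most $11\rho\eta$. Since $\delta\,\mathrm{KL}(s\|s^\circ)\le2$, Eqn. 5.9 follows.

Otherwise, put $x=\rho/\sqrt\mu<1/10$. Then $m\ge\mu/2$, and $u=z/m$ satisfies

$$|u_c|\le2(x\sqrt{t_c}+x^2)\le4x.$$

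Join $s^\circ$ to $s$ by the path $s^\xi_c\propto\exp((Q_c+\xi u_c)/\delta)$, for $0\le\xi\le1$. Along this path,

$$\frac{ds_c^\xi}{d\xi}=\frac{s_c^\xi(u_c-s^\xi\cdot u)}{\delta}.$$

Let $\bar t=\max(t_0,100x^2)$, and call $c$ *low* if $t_c>\bar t$. A low label has $Q_*-Q_c>t_c/2$ and $|u_c|\le t_c/4$. Since $u_*=0$, the low labels have total mass at most $re^{-K/4}\le t_0$ along the whole path. Integrating the derivative gives

$$\sum_{c\text{ low}}|s_c-s_c^\circ|\le8Kx.$$

We also claim that $\|s-s^\circ\|_1\le CKx/\sqrt{\bar t}$. This is immediate if $\bar t=100x^2$. If $\bar t=t_0$, every label that is not low has $|u_c|\le4x\sqrt{t_0}$. Then $\sum_cs_c^\xi|u_c|\le8x\sqrt{t_0}$, and the claim again follows by integration.

Now suppose that a vector $e$ has $\langle e_c\rangle_{t_c\mu}\le\zeta^2$ for all $c$, with $\zeta\le\rho$. Then $|e_c|\le2\zeta\sqrt\mu$ for all labels, and $|e_c|\le2\zeta\sqrt{\mu\bar t}$ for labels that are not low. The two preceding estimates give

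$$|(s-s^\circ)\cdot e|\le CK\rho\zeta.$$

Taking $e=z-z'$ bounds the first term of Eqn. 5.9. Taking $e=z$ and using $\Phi\ge0$ gives $\delta\,\mathrm{KL}(s\|s^\circ)\le CKx^2$. Since $|m-m'|\le2\eta\sqrt\mu$, the second term is bounded as well.

The last assertion follows by comparison with zero atoms. ∎

Next we bound the energy by gains of a few fixed convex functions, to which Lemma 5.3(b) applies.

**Lemma 5.5.** *There is a family $\mathcal F$ of at most $CL^2$ admissible functions, depending only on $r$ and $d$, such that every posterior configuration, with any anchor, satisfies*

$$W\le1+CL\,\mathcal E_1(m-\mu)+C\sum_{f\in\mathcal F}\sum_jg_j^f.$$

*Proof.* Let $\beta(u)=\log(1+e^u)$. For each width $t$ and each power of two $p\in[1/2,r/2]$, define

$$f_{t,p}(Q)=\min_{b\in\mathbb R}\Big[pb+t\sum_c\beta\Big(\frac{Q_c-b}t\Big)\Big].$$

The minimizer is the unique solution of $S(b)=p$, where $S(b)=\sum_c\beta'((Q_c-b)/t)$. The function $f_{t,p}$ is convex and smooth, with partial derivatives $\beta'((Q_c-b)/t)$. It is therefore admissible. With $b$ the minimizer at $Q$, the identity $S(b)=p$ gives

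$$B_{f_{t,p}}(Q',Q)=\min_{b'}\ t\sum_cB_\beta\Big(\frac{Q'_c-b'}t,\frac{Q_c-b}t\Big).\tag{5.10}$$

Fix $Q$ and $t$. We have $S(Q_*)\in[1/2,r/2]$. Also $S(Q_*+2t)\le S(Q_*)/2$, because $\beta'(u-2)\le\beta'(u)/2$ for $u\le0$. So some allowed $p$ has its minimizer in $[Q_*,Q_*+2t]$. For this $p$, every $c\in I_t$ has $(Q_c-b)/t\in[-3,0]$.

For $u\in[-3,0]$ we have $B_\beta(u+x,u)\ge c_0\langle x\rangle_1$, since $\beta''$ is bounded below on $[-4,1]$. Eqn. 5.10 yields

$$g_j^{f_{t,p}}\ge c_0\min_a\sum_{c\in I_t}\langle z_{cj}-a\rangle_{tm_j}\ge\frac{c_0}4\sum_{c\in I_t}\langle y_{t,c,j}\rangle_{tm_j}.$$

The last step uses the approximate triangle inequality and Jensen's inequality for the mean over $I_t$.

If $m_j\le4\mu_j$, replacing $tm_j$ by $t\mu_j$ costs at most a factor of four. Otherwise,

$$\sum_{c\in I_t}\langle y_{t,c,j}\rangle_{t\mu_j}\le2\sum_c|z_{cj}|\le4m_j\le C\langle m_j-\mu_j\rangle_{\mu_j}.$$

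Sum over $j$ and the $O(L)$ widths. ∎

### 5.5 *A uniform bound for random signs*

To cover Theorem 3.2, we let blocks of columns share a coin. Fix disjoint blocks of columns, each of total score at most $\tau$, where $1/d\le\tau\le L^{-2}$. Give the blocks independent uniform signs. Let $\sigma_j$ be the sign of the block containing $j$, or zero if there is none.

**Lemma 5.6.** *Fix $(\mu,U)\in\mathcal U$. With probability at least $1-d^{-4}$, every configuration with $r\le d^2$, atoms in $U$, and $W\le d^4$ satisfies*

$$\Big|\sum_j\sigma_jg_j\Big|\le CL^{5/2}\sqrt\tau\,W.$$

*Proof.* We use chaining with the seminorm $\|x\|_\square^2=\sum_{\text{blocks }B}(\sum_{j\in B}|x_j|)^2$. Let $\bar W$ be the least power of two with $\bar W\ge W$. Put $R_n=2^{-n}\bar W$ for $0\le n\le n_1=\lceil2\log_2d\rceil$.

*Approximation.* At level $n$, replace an atom $y$ of width $t$ by zero if $\mathcal E_t(y)\le R_n$. Otherwise put $p=\lceil\mathcal E_t(y)/R_n\rceil$, approximate $y/t$ by Lemma 5.2 with $R=R_n/t$, and multiply back by $t$. All these values of $R$ occur in Eqn. 2.4. The replacement $y^{(n)}$ satisfies

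$$\langle y_j-y_j^{(n)}\rangle_{t\mu_j}\le8R_n\tau_j,\qquad\mathcal E_t(y^{(n)})\le2\mathcal E_t(y).$$

Let $g^{(n)}$ be the resulting gains, so that $g^{(0)}=0$. In Lemma 5.4 we have $\eta_j^2\le8R_n\tau_j$ and $\sum_j\eta_j^2\le6W$. Cauchy–Schwarz within each block gives

$$\|g-g^{(n)}\|_\square\le CL\sqrt{2^{-n}\tau}\,\bar W.\tag{5.11}$$

*Counting.* At most $2^n$ atoms have nonzero replacements, and their integers $p$ sum to at most $2^{n+1}$. So their list is described by $O(2^nL)$ bits.

The vectors $y^{(n)}_{t_c,c}-y^{(n)}_{t_c,*}$ take at most $3\cdot2^n$ distinct values. Indeed, at most $2^n$ labels have a nonzero first term, and the other labels give at most $2^n+1$ values. Each value is specified by two positions in the list with zero adjoined. The gains $g^{(n)}$ depend only on these values, their total masses under $s^\circ$, and $y_0^{(n)}$.

Round the logarithms of those masses to multiples of $d^{-2}$ and renormalize. The logarithms lie in $[-2/\delta,0]$, so each takes $O(L)$ bits. Each mass changes by a factor within $e^{\pm2/d^2}$. So does each gain, because for $m>0$,

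$$\Phi(m,z)=\min_b\ m\delta\sum_cs_c^\circ\,J\Big(\frac{z_c-b}{m\delta}\Big),\qquad J(u)=e^u-1-u\ge0,$$

while $\Phi(0,z)=\sum_cs_c^\circ(\max z-z_c)$.

Call the rounded gains $\hat g^{(n)}$. By Lemma 5.4, $\|\hat g^{(n)}-g^{(n)}\|_1\le CLW/d^2$. Since $2^{-n}\tau\ge1/(2d^3)$, Eqn. 5.11 holds for $\hat g^{(n)}$ too. For given $n$ and $\bar W$, these vectors lie in a fixed set of size $\exp(C2^nL)$.

*Summation.* Apply Hoeffding's inequality to all possible increments $\hat g^{(n)}-\hat g^{(n-1)}$, for all $O(L^2)$ pairs $(n,\bar W)$. With probability at least $1-d^{-4}$, each has signed sum at most

$$C\sqrt{2^nL}\cdot L\sqrt{2^{-n}\tau}\,\bar W=CL^{3/2}\sqrt\tau\,\bar W$$

in absolute value. There are $O(L)$ increments. The remainder contributes at most $\sqrt d\,\|g-\hat g^{(n_1)}\|_\square\le CL\sqrt\tau\,\bar W$. ∎

### 5.6 *Proofs of Theorems 2.1 and 3.2*

**Proposition 5.7.** *Under the assumptions of Sec. 5.5, with probability at least $1-1/d$, the vector $\mathbf 1+\sigma$ is a $(CL^{13/2}\sqrt\tau)$-panel.*

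*Proof.* By the first two terms of Eqn. 2.4, a block carries at most a fraction $\tau$ of any row sum and of any $H(\theta,\theta')$. By Hoeffding's inequality, with probability at least $1-1/(2d)$, all these quantities change by factors $1\pm C\sqrt{L\tau}$. This gives Eqn. 2.3 and $H_{\mathbf 1+\sigma}\ge H/2$.

Require also the event of Lemma 5.6 for all $O(kL)$ members of $\mathcal U$. Its conclusion is trivial when $U=\{0\}$. The total failure probability is at most $1/d$. Fix such signs, and consider any $T$ and $N$.

*Reducing the labels.* Put $p_c=\max_\theta\mathbb P(c\mid\theta)$, over types of positive frequency. Then $Q_c\le p_c$ and $\sum_cp_c\le k$. Repeatedly merge two labels that both have $p_c\le1/d$. At most $kd+1\le d^2$ labels remain. Every merged label has posterior probability at most $2/d$, so every Bayes error changes by at most $2/d$. We may thus assume $r\le d^2$.

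*Interpolation.* Choose $i$ with $4^i\le N<4^{i+1}$, and absorb $4^i$ into the profiles. Now $1\le N<4$, and we use the neighborhoods at this scale. For $0\le\xi<1$, put $v=N(\mathbf 1+\xi\sigma)$. Then $v_j\ge1-\xi$ and $H_v\ge H/2$. By Lemma 5.3(a),

$$\frac d{d\xi}\mathbb E\phi(Q)=N\,\mathbb E\sum_j\sigma_jg_j^\phi.\tag{5.12}$$

*Localization.* Let $\theta$ be the true type. Choose a neighborhood containing its ball of radius $11\sqrt L$, with pair $(\mu,U)$. Let $W$ be the energy of the posterior configuration for this anchor.

Call $\theta'$ *near* if $H(\theta,\theta')\le100L$, and *far* otherwise. For a near type, let $\tilde\lambda_{\theta'}$ be the profile of a representative within distance $d^{-10}$ of it. This representative lies in the neighborhood. For a far type, put $\tilde\lambda_{\theta'}=\mu$.

For near types, Eqn. 5.6 and Cauchy–Schwarz give

$$\mathcal E_1(\lambda_{\theta'}-\mu)\le CL^3,\qquad\mathcal E_1(\lambda_{\theta'}-\tilde\lambda_{\theta'})\le d^{-9}.$$

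For far types, $\mathcal E_1(\lambda_{\theta'}-\mu)\le8H(\theta,\theta')+CL^3$. For fixed distinct types $\theta_0,\theta'$,

$$\mathbb E\big[q_{\theta'}\mathbf 1_{\{\theta=\theta_0\}}\big]\le\sum_x\min(P_{\theta_0}(x),P_{\theta'}(x))\le e^{-H(\theta_0,\theta')/4}.$$

So far types contribute at most $Ck^2L^3e^{-25L}$ to each of the following expectations, and

$$\mathbb E\sum_{\theta'}q_{\theta'}\mathcal E_1(\lambda_{\theta'}-\mu)\le CL^3,\qquad\mathbb E\sum_{\theta'}q_{\theta'}\mathcal E_1(\lambda_{\theta'}-\tilde\lambda_{\theta'})\le2d^{-9}.\tag{5.13}$$

Each posterior atom has the form $y=\sum_{\theta'}\gamma_{\theta'}(\lambda_{\theta'}-\mu)$, with $|\gamma_{\theta'}|\le2q_{\theta'}$. Replacing $\lambda$ by $\tilde\lambda$ gives atoms $\tilde y\in U$, with gains $\tilde g$ and energy $\tilde W$. For any vectors $x_{\theta'}$, convexity gives

$$\mathcal E_t\Big(\sum_{\theta'}\gamma_{\theta'}x_{\theta'}\Big)\le\frac4t\sum_{\theta'}q_{\theta'}\mathcal E_1(x_{\theta'}).$$

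The sum of $4/t$ over the atoms is at most $20d^3$. Hence $\tilde W\le Cd^3L^3\le d^4$ always. Moreover, $\Gamma=\sum_{\text{atoms}}\mathcal E_t(y-\tilde y)$ has $\mathbb E\Gamma\le Cd^{-6}$, and $\tilde W\le2W+2\Gamma$.

Lemma 5.4 gives

$$\sum_j|g_j^\phi-\tilde g_j|\le CL(\sqrt{W\Gamma}+\Gamma)\le CL(W/d+d\,\Gamma).$$

Lemma 5.6 applies to $\tilde g$. Using $W\ge1$ and $\tau\ge1/d$, we obtain

$$\mathbb E\Big|\sum_j\sigma_jg_j^\phi\Big|\le CL^{5/2}\sqrt\tau\ \mathbb EW.$$

*Expected energy.* Convexity and Eqn. 5.13 give $\mathbb E\,\mathcal E_1(m-\mu)\le CL^3$. Lemmas 5.5 and 5.3(b) now imply

$$\mathbb EW\le CL^4+\frac{CL^3}{\sqrt{1-\xi}}.$$

Integrate Eqn. 5.12 over $[0,1)$. The function $\mathbb E\phi(Q)$ is continuous at $\xi=1$, because the homogeneous extension $\tilde\phi$ is Lipschitz and the count laws are continuous in total variation. It therefore changes by at most $CL^{13/2}\sqrt\tau$. Replacing $\phi$ by the maximum costs $O(1/d)$. ∎

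*Proof of Theorem 2.1.* We iterate the halving step, as in Talagrand (1990). In a round with $d>M$ columns, Eqn. 5.7 shows that each column given a coin has score at most $\tau=CkL^2/d$. For large $C_1$, this lies in $[1/d,L^{-2}]$. Apply Proposition 5.7 with singleton blocks. The round changes Bayes errors additively, and row sums relatively, by at most

$$C(\log d)^{15/2}\sqrt{k/d}.$$

Except with probability $e^{-c_0d}$, it also leaves at most $0.9d$ columns. The column counts thus decrease geometrically, and the errors sum to at most $C(\log M)^{15/2}\sqrt{k/M}$. For large $C_1$ this is at most $\epsilon/2$, which gives Eqns. 2.2 and 2.3. The failure probabilities sum to at most $C/M\le0.1$. ∎

*Proof of Theorem 3.2.* Create one column for each measurement $i$ and outcome $o$, with rates $\nu_i\,\mathbb P_i(o\mid\theta)$. The outcome counts are sufficient, and they are independent Poisson variables given $\theta$. Each measurement is a block of columns, and every row sum is $\|\nu\|_1$.

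Suppose $n>M$ blocks remain. By Theorem 2.1, each block has an $n^{-2}$-panel with at most $n^6$ columns. Temporarily replace the blocks by these panels, one at a time. Conditional on the other blocks, the remaining problem is a task for the block being replaced. So for any block weights, the replacements change Bayes errors by at most $1/n$ in total. They change row sums by a factor $1\pm n^{-2}$.

Pad with zero columns so that $d=n^7$. Apply Proposition 5.7 to the $\lfloor n/2\rfloor$ blocks of lowest total score, with $\tau=Ck\log^2n/n$. Use the resulting signs on the original blocks. The error is $C(\log n)^{15/2}\sqrt{k/n}$, and we iterate as before. ∎

### 5.7 *Proof of Theorem 2.2*

In each construction, unused rows are zero and have frequency zero.

**(a)** Take $n=\lfloor k/2\rfloor$ left types and $n$ right types. For each left–right pair $ab$, create a gene with rate $1/n$ in $a$ and $b$, and rate zero elsewhere.

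Let $w$ satisfy the weakened requirement, and put $x_{ab}=w_{ab}/n$. Increasing weights cannot increase the error, since reads can be thinned. By increasing at most $2n$ weights, we can make every row sum equal to $D=1+\epsilon$: repeatedly join a deficient left type to a deficient right type until one is saturated. Let $M'$ be the resulting size.

Use uniform frequencies and labels $s_\theta\in\{\pm1\}$. Let $n_s$ be the size of the smaller class. Reads from two distinct genes identify the type, so

$$\operatorname{err}_s(w)=\frac{e^{-D}}{2n}\Big[n_s+\sum_{ab:\,s_a\ne s_b}(e^{x_{ab}}-1)\Big].$$

The same formula holds for the complete profile, with $D=1$ and $x_{ab}=1/n$.

Choose the right labels independently and uniformly, and choose $s_a$ opposite in sign to $\sum_bx_{ab}s_b$. If type $a$ meets $d_a$ selected genes, Khintchine's inequality gives

$$\mathbb E\Big|\sum_bx_{ab}s_b\Big|\ge\Big(\tfrac12\sum_bx_{ab}^2\Big)^{1/2}\ge\frac1{\sqrt{2d_a}}.$$

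By Jensen's inequality, the sum over $ab$ in the error formula has expectation at least $\frac n2\big(1+\sqrt{n/(2M')}\big)$. For the complete profile, its expectation is at most $n/2+\sqrt n/2+1$.

The term $n_s\le n$ is common to both formulas. Comparing them gives $\sqrt{n/M'}\le C(\epsilon+n^{-1/2})\le C\epsilon$. So the original size is at least $c_0n/\epsilon^2-2n$, which proves (a) for small $\epsilon_0$.

**(b)** We extract the single-read term from the error and apply the Fourier method of Li, Wang and Woodruff (2021). Let $n=2h+1$. Take types $(i,b)$ with $1\le i\le n$ and $b\in\{\pm1\}$, and genes $x\in\{\pm1\}^n$. Set

$$\lambda_{(i,b),x}=2^{1-n}\mathbf 1_{\{x_i=b\}}.$$

All row sums are 1. For $s\in\{\pm1\}^n$, use uniform frequencies and give $(i,b)$ the label $bs_i$. For an $\epsilon$-panel $w$, define

$$G_w(N)=\sum_{X}\max_c\sum_\theta T_{\theta c}\prod_j\frac{(Nw_j\lambda_{\theta j})^{X_j}}{X_j!}=\sum_{l\ge0}\alpha_l(w)\frac{N^l}{l!}.$$

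Eqn. 2.3 gives $0\le\alpha_l(w)\le(1+\epsilon)^l$. It also gives $G_w(N)=e^{N}(1-\operatorname{err}_T(Nw))+O(\epsilon)$ on $[0,1]$. Thus $|G_w-G_{\mathbf 1}|\le C\epsilon$ there.

Truncating at degree $O(\log(1/\epsilon))$ changes this difference by at most $\epsilon$. By the Markov brothers' inequality, a degree-$l$ polynomial bounded by 1 on $[0,1]$ has derivative bounded by $2l^2$. Hence $|\alpha_1(w)-\alpha_1(\mathbf 1)|\le C\epsilon\log^2(1/\epsilon)$.

For uniform $x$, we have $\alpha_1(w)=\mathbb E_x[w_x(n+|s\cdot x|)]/(2n)$ and $\mathbb E_xw_x=1\pm\epsilon$. Therefore

$$\big|\mathbb E_x[(w_x-1)\,|s\cdot x|]\big|\le Cn\epsilon\log^2(1/\epsilon)\quad\text{for all }s.\tag{5.14}$$

The Fourier coefficient of the majority function on a set of size $2l+1$ is

$$F_l=(-1)^l\,4^{-h}\binom{2h}h\binom hl\Big/\binom{2h}{2l}$$

(O'Donnell, 2014, Theorem 5.19). Vandermonde's identity and log-concavity give $\binom{2h}{2l}\le(h+1)\binom hl^2$, so $|F_l|\ge2^{-n/2}/n^2$.

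The function $|\sum_ix_i|=(\sum_ix_i)\operatorname{Maj}(x)$ has coefficient $2lF_{l-1}+(n-2l)F_l=F_{l-1}$ on sets of size $2l\ge2$. Its mean is at least 1. So all its even coefficients have magnitude at least $2^{-n/2}/n^2$.

Replace $w_x$ by $\bar w_x=(w_x+w_{-x})/2$. This preserves Eqn. 5.14 and removes the odd coefficients. If $w$ has size at most $2^n/4$, then $\mathbb E_x(\bar w_x-1)^2\ge1/2$. Parseval's identity then gives

$$2^{-n/2}\le Cn^3\epsilon\log^2(1/\epsilon).$$

The largest odd $n$ violating this inequality has $n=O(\log(1/\epsilon))$ and $2^n\ge c_0\epsilon^{-2}/\log^{10}(1/\epsilon)$. Take a block-diagonal matrix with $\lfloor k/(2n)\rfloor$ copies of this example. An $\epsilon$-panel restricts to an $\epsilon$-panel of each copy, which proves (b).

**(c)** Use the matrix of (b), with one copy and $n=\lfloor k/2\rfloor$ of either parity. Suppose $w$ has size at most $e^{n/8}/20$. By Hoeffding's inequality, the set

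$$\mathcal S=\{s:|s\cdot x|\le n/2\text{ for every selected gene }x\}$$

contains at least 90% of the cube. Use uniform frequencies and action set $\mathcal S$. Action $s$ earns reward 1 on type $(i,b)$ if $s_i=b$, and zero otherwise.

Up to $O(\epsilon)$, both experiments earn $1/2$ given no reads. Given one read, the panel earns at most $3/4+O(\epsilon)$, while the complete profile earns at least $0.9$ on average. Two or more reads have probability $O(N^2)$. The optimal rewards therefore differ by at least $0.15Ne^{-N}-O(N^2+\epsilon)$. This exceeds $\epsilon$ for a small constant $N$ and sufficiently small $\epsilon_0$. ∎
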